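\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Quantum Recommendation with Side Information:\\
Superpolynomial and Exponential Query Separations\\ for Sparsely Observed Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
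We study how much work it takes to recommend one item to a new user, given a random sample of a low-rank rating matrix and side information on the items. We design qImpute, a quantum algorithm that queries the data in superposition. It applies to bounded matrices whose nonzero singular values are not too small, with whitened features corrupted by independent noise. Given enough ratings, it succeeds with probability $0.99$ in time polynomial in the numbers of ratings per existing user and from the new user. We then prove unconditional classical lower bounds on a family of random $\pm1$ matrices. Under uniform sampling of $O(k)$ entries per row of an $n\times n$ matrix of rank $k=e^{\Theta(\sqrt{\log n})}$, with weak features and $\poly(k)$ ratings from the new user, qImpute takes time $e^{O(\sqrt{\log n})}$. A classical algorithm needs $n^{1/2-o(1)}$ queries to beat a random guess by a constant. Under random sampling from a band of $\log_2 n$ blocks, with constant rank and features on the first block only, qImpute takes time $\poly(\log n)$ and the same classical bound holds.
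\end{abstract}

\section{Introduction}

Low-rank matrix completion owes much of its popularity to recommender systems. Rows are users, columns are items, and a few observed ratings are used to infer the others. A recommender seldom needs the whole matrix. For each request it needs one item that the user has not rated and will like.

\citet{BL} sought to make completion fast with the help of side information. They model the matrix as $US^TF^T$, where $F$ holds item features, analyze a regime with $O(k)$ entries per row at rank $k$, and sample the data so that no gradient step reads all of it. They observe that the cost of filling in the matrix eventually dominates. On the Netflix data they also report larger errors with features than without, which suggests that real features carry only part of the signal. These observations lead to our question: if the features are weak or incomplete, how much of the data must be read to make one good recommendation?

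In this paper, we show that the answer can be superpolynomially smaller for a quantum computer than for a classical one. Such a speedup was proposed for recommendation by \citet{KP}, and it was ruled out in their setting by the classical algorithm of \citet{Tang}. We prove that it does occur when the sample is sparse and side information is present.

\subsection*{Literature}
\subsubsection*{General and Inductive Matrix Completion}
Exact recovery from random entries goes back to \citet{CR}. \citet{KMO} showed that a spectral method gives a small constant error from $O(k)$ entries per row, and \citet{BCN} located spectral detection thresholds in the very sparse regime. \citet{Kelner} complete suitably regular matrices in time close to $nk^2$. Side information was studied by \citet{JD} and \citet{XJZ}, and imperfect side information by \citet{CHD} and \citet{YM}. The related effect of a few revealed labels in block models was studied by \citet{KMS}.

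These works estimate a whole matrix or labeling. We ask for one item and count the queries needed to find it.

\subsubsection*{Quantum Algorithms and Their Classical Simulation}
\citet{KP} project a user's ratings onto the leading singular space of the sample and measure the result. We use this idea of theirs, implemented with the tools of \citet{GSLW}. The classical simulations of \citet{Tang}, \citet{Chia} and \citet{BT} take time polynomial in the ratio of the Frobenius norm of the sample to its relevant singular values. For our samples this ratio is polynomial in $n$.

Sparse matrices can encode quantum computations \citep{HHL}, and exponential query separations are known for specially constructed sparse inputs \citep{Childs,MS}. \citet{GL} studied sparse eigenvalue problems with a guiding vector. They proved hardness at high precision and gave a classical algorithm at low precision. Sampling from a transformed random vector is the source of the separation in \citet{Aar}. For planted inference problems, \citet{Hastings} and \citet{SOKB} obtained roughly quartic speedups over the best known classical algorithms.

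Our inputs are low-rank matrices with independent random factors and independently sampled entries, and our comparison is with all classical algorithms. To our knowledge, no superpolynomial speedup was known for recommendation from such data.

\subsubsection*{Lower Bounds for Sublinear Algorithms}
An algorithm that makes far fewer than $\sqrt n$ queries to a sparse random graph sees a forest \citep{GR}. \citet{Chip} went past this scale for noisy parities; see also \citet{WX}. For noisy parities a forest reveals nothing. With side information it does reveal something, and we have to bound how fast an adaptive algorithm can collect that information.

\subsection*{Contributions and Structure}
We make the following contributions.
\begin{enumerate}
\item We give a quantum algorithm that runs in time $\poly(d,s)$, where $d$ is the mean number of entries per row and $s$ is the number of ratings from the new user. It needs Assumptions \ref{as:A} and \ref{as:B} and the sample sizes in \eqref{eq:sizes} (Theorem \ref{th:q}).
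\item Under uniform sampling with $d=\Theta(k)$, features of strength $k^{-6}$ and $s=\poly(k)$, we exhibit random instances with quantum cost $\poly(k)$ and classical cost $k^{\Theta(\log k)}$. This holds for $\log^2n\le k\le e^{c\sqrt{\log n}}$ with a small constant $c$. For a larger constant the classical cost is at least $n^{1/2-o(1)}$ (Theorem \ref{th:c}, Corollary \ref{cor:1}, Proposition \ref{pr:tight}).
\item Under banded sampling, with features on the first block and a recommendation required in the last, we obtain an exponential separation at constant rank (Theorems \ref{th:qband} and \ref{th:cband}, Corollary \ref{cor:2}).
\end{enumerate}
As in \citet{KP}, the quantum algorithm needs superposition access to the stored data. The lower bounds use no complexity assumption.

Section \ref{sec:form} formulates the problem. Section \ref{sec:alg} presents qImpute. Section \ref{sec:cl} treats classical algorithms under uniform sampling, and Section \ref{sec:band} treats banded sampling. Section \ref{sec:con} concludes. The two lower bounds are proved in the appendices.

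\section{Formulation of the Recommendation Problem}\label{sec:form}

Throughout, $n$ is sufficiently large and $\|\cdot\|$ is the Euclidean or operator norm. We write $M^+$ for the pseudoinverse of $M$, and $M^+_\theta$ for the pseudoinverse taken after all singular values at most $\theta$ are set to zero.

There are $n$ users and $n$ items. Each entry of the rating matrix $A$ is observed independently with probability $d/n$. Let $\Omega$ be the set of observed positions, and let $Y$ equal $A$ on $\Omega$ and zero elsewhere.

\begin{assumption}\label{as:A}
The matrix $A\in[-1,1]^{n\times n}$ has rank $k$, and $\sigma_k(A)\ge n/\sqrt\nu$.
\end{assumption}

Necessarily $\nu\ge k$. A well-conditioned $\pm1$ matrix has $\nu=O(k)$. For the side information we use the factorization of \citet{BL}, but the features are seen through noise.

\begin{assumption}\label{as:B}
We have $A=US^TF^T$ for some $U$ and $S$, where $F\in\R^{n\times p}$ satisfies $\|F^TF/n-I\|\le\eta$. The observed feature matrix $B\in[-1,1]^{n\times p}$ has independent rows, is independent of $\Omega$, and has mean $\lambda F$, where $0<\lambda\le1$.
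\end{assumption}

We call $\lambda$ the \emph{strength} of the features. A new user has a preference vector $a\in\{\pm1\}^n$ in the row space of $A$, with at least $n/4$ entries equal to $1$. She reports $a_{j_1},\dots,a_{j_s}$, where the items $j_1,\dots,j_s$ are uniform and independent of each other and of the data. An algorithm \emph{succeeds} if it outputs an item $j$ that she has not rated and that has $a_j=1$.

All algorithms know the parameters and her $s$ ratings. The observed entries are stored in one list for each row and one for each column. A quantum algorithm may query list positions and entries of $B$ in superposition, to $O(\log n)$ bits. Its time counts queries, gates and classical operations. A classical algorithm may \emph{probe} a row or a column. A probe returns the entire list and, for a column, all the features of that item. Our lower bounds count probes only.

The lower bounds use the following instances.

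\begin{defi}[Attribute model]\label{def:attr}
Each item $j$ has a uniform factor $v_j\in\{\pm1\}^k$. Each user $i$ has a uniform factor $u_i\in\{\pm e_1,\dots,\pm e_k\}$. All factors are independent, and $A_{ij}=\ip{u_i}{v_j}$. Given the factors, the features $B_{jr}\in\{\pm1\}$, $1\le r\le k$, are independent with means $\lambda v_{jr}$. The new user has $a_j=v_{j1}$.
\end{defi}

Thus every item has $k$ binary attributes, and every user likes or dislikes one attribute. The ratings contain no noise, and a random guess succeeds with probability about $1/2$.

Let $U$ and $V$ have rows $u_i$ and $v_j$, and suppose that $k\le n^{1/40}$. By Hoeffding's inequality, with probability $1-o(1/n)$,
\begin{equation}\label{eq:attr}
\|V^TV/n-I\|\le n^{-1/4},\qquad U^TU\succeq \frac{0.9\,n}{k}I,\qquad |\{j:a_j=1\}|\ge n/4 .
\end{equation}
On this event both assumptions hold with $\nu=2k$, $F=V$, $p=k$ and any constant $\eta$.

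\section{qImpute: A Quantum Algorithm for Recommendation with Side Information}\label{sec:alg}

In this section, we present Algorithm \ref{alg:q} and prove its guarantee.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{qImpute}{$Y,B,(j_m,a_{j_m})_{m\le s}$}
\State $w\gets\frac1{\lambda s}\sum_{m=1}^s a_{j_m}B_{j_m}$ \Comment{$B_j\in\R^p$ is the feature vector of item $j$}
\State Define $z=Bw/\lambda$ \Comment{Entries are computed on demand}
\State Define $\hat a=Y^+_\theta Yz$, where $\theta=d/(3\sqrt\nu)$ \Comment{Never written down}
\State Prepare a quantum state proportional to $\one+\hat a$
\State \textbf{return} the item obtained by measuring this state
\EndProcedure
\end{algorithmic}
\caption{Quantum recommendation with side information.}\label{alg:q}
\end{algorithm}

\paragraph*{Regression Step}
The vector $z$ predicts the user's ratings from the features alone. For small $\lambda$ it is mostly noise.

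\paragraph*{Projection and Measurement Steps}
The matrix $Y_\theta^+Y$ projects onto the leading right singular space of the sample. This space has dimension $k$ and is independent of the feature noise, so the projection removes almost all of that noise. Adding the all-ones vector $\one$ then nearly cancels the amplitudes of the disliked items.

\medskip
We use the following consequence of \citet[Corollary 3.12 and Remark 3.13]{BvH}. If an $n\times n$ matrix $W$ has independent centered entries bounded by $2$, with variances at most $d/n$, and $d\ge\log n$, then
\begin{equation}\label{eq:bvh}
\|W\|\le C_0\sqrt d\quad\text{with probability at least }1-n^{-3},
\end{equation}
where $C_0$ is an absolute constant. Below, $C$ is a sufficiently large absolute constant.

\begin{prop}\label{pr:acc}
Let Assumptions \ref{as:A} and \ref{as:B} hold with $\eta\le1/10$, and suppose that
\begin{equation}\label{eq:sizes}
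d\ge C\Big(\frac{\nu}{\eta^2}+\log n\Big),\qquad \frac{Cp}{\lambda^2\eta^2}\le s\le\frac{n}{Ck}.
\end{equation}
With probability at least $0.995$, every row and column has at most $4d$ observed entries, $\sigma_{k+1}(Y)\le\theta$, $\sigma_k(Y)\ge2\theta$, $\|w\|\le2$, and $\|\hat a-a\|\le4\eta\sqrt n$.
\end{prop}

\begin{proof}
The first claim is a Chernoff bound. Let $W=Y-\frac dnA$. By \eqref{eq:bvh} and \eqref{eq:sizes} we may assume that $\|W\|\le\eta\theta$. Since $\sigma_k(\frac dnA)\ge3\theta$, Weyl's inequality gives the claims on the singular values. Hence $P=Y^+_\theta Y$ is an orthogonal projection of rank $k$.

Put $\bar w=F^Ta/n$ and $N=B-\lambda F$. Then
\begin{equation}\label{eq:four}
\hat a-a=-(I-P)a+P(F\bar w-a)+PF(w-\bar w)+\lambda^{-1}PNw .
\end{equation}
We bound each term by $\eta\sqrt n$.

As $a$ lies in the row space of $A$, we can write $a=\frac dnA^Ty=(Y-W)^Ty$ with $\|y\|\le\sqrt n/(3\theta)$. Therefore
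\[
\|(I-P)a\|\le(\sigma_{k+1}(Y)+\|W\|)\|y\|\le2\|W\|\|y\|\le\eta\sqrt n .
\]
The vector $a$ also lies in the column space of $F$. On this space the eigenvalues of $FF^T/n$ are in $[1-\eta,1+\eta]$, so $\|F\bar w-a\|\le\eta\sqrt n$.

Given $B$, the vector $w$ is an average of $s$ independent vectors with mean $B^Ta/(\lambda n)$. This mean is itself an average of $n$ independent vectors, and its expectation is $\bar w$. All these vectors have norm at most $\sqrt p/\lambda$. Thus
\[
\E\|w-\bar w\|^2\le\frac p{\lambda^2}\Big(\frac1s+\frac1n\Big)\le\frac{2\eta^2}{C},
\]
and $\|w-\bar w\|\le\eta/2$ with probability at least $0.999$. This bounds the third term. It also gives $\|w\|\le2$, since $\|\bar w\|\le\sqrt{1+\eta}$.

Finally, the rows $N_j$ are independent, centered and independent of $P$. Hence
\[
\E\big[\|PN\|_F^2\mid\Omega\big]=\sum_jP_{jj}\,\E\|N_j\|^2\le kp\le\lambda^2\eta^2n/C^2 .
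\]
So $\|PN\|\le\lambda\eta\sqrt n/2$ with probability at least $0.999$, which bounds the last term of \eqref{eq:four}.
\end{proof}

\subsection{Discussion on Computational Complexity}

A unitary is an $(\alpha,\epsilon)$-\emph{block-encoding} of $M$ if $\alpha$ times its top-left block is within $\epsilon$ of $M$ in operator norm. We call $M$ \emph{efficient} if, for some $1\le\alpha\le\poly(d,s)$ and every $\epsilon\in(0,1)$, such a unitary can be implemented in time $\poly(d,s,1/\epsilon)$. Under \eqref{eq:sizes}, the quantities $\log n$, $\nu$, $p$ and $1/\lambda$ are all at most $d+s$.

The next lemma collects the results of \citet{GSLW} on sparse matrices, matrix arithmetic and the threshold pseudoinverse, together with their robustness to errors in the input encoding. We apply it only a constant number of times.

\begin{lem}[\citealp{GSLW}]\label{lem:gslw}
For matrices of dimension $\poly(n)$, the following hold.
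\begin{enumerate}
\item[(a)] A matrix with entries in $[-1,1]$ is efficient if each row and column has $O(d)$ nonzero entries that can be listed in time $\poly(d,s)$.
\item[(b)] The sum and the product of two efficient matrices are efficient. So is a multiple of an efficient matrix by a known scalar of size at most $\poly(d,s)$.
\item[(c)] If $M$ is efficient and has no singular value in $(\theta,2\theta)$, for a known $\theta\ge1/\poly(d,s)$, then $M^+_\theta$ is efficient.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:sample}
Let $M\in\R^{n\times n}$ be efficient, and let $z=Bw/\lambda$ with $\|w\|\le2$. Suppose that $\|Mz-a'\|\le0.005\sqrt n$, where $a'\in\{\pm1\}^n$ has at least $n/4$ entries equal to $1$. Let $J$ be a set of at most $10^{-5}n$ items. In quantum time $\poly(d,s)$ one can output, with probability at least $0.999$, an item $j\notin J$ with $a'_j=1$.
\end{lem}

\begin{proof}
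Each $z_j$ is computed from $p$ queries and satisfies $|z_j|\le2\sqrt p/\lambda$. By Lemma \ref{lem:gslw}, the matrix $I+M\diag(z)$ is efficient. It maps $\one$ to $\one+Mz$. Apply an $(\alpha,0.005)$-block-encoding of it to the state $\one/\sqrt n$ and measure all registers. With probability $|x_j|^2/(\alpha^2n)$ the auxiliary register is zero and the outcome is $j$, where $x$ is a vector with $\|x-(\one+a')\|\le0.01\sqrt n$.

Since $\|\one+a'\|\ge\sqrt n$, we have $\|x\|\ge0.99\sqrt n$. Among $\lceil10\alpha^2\rceil$ repetitions, some run therefore has a zero auxiliary register, except with probability at most $e^{-9}$. Output the item from the first such run. The restriction of $x$ to $J\cup\{j:a'_j=-1\}$ has norm at most $(0.01+2\sqrt{10^{-5}})\sqrt n$. The output lies in this set with probability less than $0.0003$.
\end{proof}

\begin{theo}\label{th:q}
Let Assumptions \ref{as:A} and \ref{as:B} and condition \eqref{eq:sizes} hold with $\eta=10^{-3}$. Then qImpute succeeds with probability at least $0.99$ in time $\poly(d,s)$.
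\end{theo}

\begin{proof}
On the event of Proposition \ref{pr:acc}, the matrix $Y^+_\theta Y$ is efficient by Lemma \ref{lem:gslw}. Apply Lemma \ref{lem:sample} with $a'=a$ and with $J$ the set of rated items. The total failure probability is at most $0.006$.
\end{proof}

When $d$ and $s$ are as small as \eqref{eq:sizes} allows, the time is $\poly(\nu,p,1/\lambda,\log n)$.

\section{Classical Algorithms under Uniform Sampling}\label{sec:cl}

View $\Omega$ as a bipartite graph on users and items. In the attribute model, the features of an item at distance $\Delta$ from $j$ have squared correlation about $\lambda^2k^{-\Delta}$ with $a_j$, given the ratings along the path. There are about $d^\Delta$ such items. Each further layer thus multiplies the available information by $d/k$, while it multiplies the cost of reading by $d$. The next theorem shows that adaptivity does not avoid this imbalance.

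\begin{theo}\label{th:c}
Consider the attribute model with $\log^2n\le k\le d$ and $\lambda\le k^{-6}$. Put
\[
t=\left\lfloor\frac{\log(1/\lambda)}{\log(10^4d/k)}\right\rfloor .
\]
If $q+s\le\min\{d^{\,t-2},\sqrt n/d^2\}$, then every randomized adaptive classical algorithm that makes at most $q$ probes succeeds with probability at most $\frac12+O(1/k)$.
\end{theo}

The proof is in Appendix \ref{app:c}. Combining Theorems \ref{th:q} and \ref{th:c} gives our first separation.

\begin{cor}\label{cor:1}
There are absolute constants $C_1,C_2,c>0$ with the following property. Consider the attribute model with
\[
\log^2n\le k\le n^{1/40},\qquad d=C_1k,\qquad \lambda=k^{-6},\qquad s=C_1k^{13}.
\]
Then qImpute succeeds with probability at least $0.99$ in time $\poly(k)$. A classical algorithm with at most $\frac12\min\{k^{c\log k},\sqrt n/d^2\}$ probes succeeds with probability at most $\frac12+o(1)$. In particular, for $k=\lceil e^{C_2\sqrt{\log n}}\rceil$ the quantum time is $e^{O(\sqrt{\log n})}$, and classical success with probability $0.51$ requires $n^{1/2-o(1)}$ probes.
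\end{cor}

\begin{proof}
For a large integer $C_1$, the hypotheses of Theorem \ref{th:q} hold on the event \eqref{eq:attr}. The quantum failure probability is then at most $0.006+o(1)$. In Theorem \ref{th:c} we have $t=\Theta(\log k)$, so $d^{\,t-2}\ge k^{c\log k}$ for a small $c$. Also $s\le\frac12\min\{k^{c\log k},\sqrt n/d^2\}$ for large $n$. For the last claim take $C_2=c^{-1/2}$, so that $k^{c\log k}\ge n$.
\end{proof}

\subsection{Tightness of the Classical Bound}

The exponent $\log k$ has the right order. The algorithm that shows this evaluates a polynomial of a sparse matrix locally, as in \citet{GL}.

\begin{prop}\label{pr:tight}
Under the hypotheses of Theorem \ref{th:q}, suppose also that $\|A\|\le\kappa n/\sqrt\nu$. Then a classical algorithm succeeds with probability at least $0.99$ in time $\poly(s)\,d^{O(\kappa\log(2p/\lambda))}$.
\end{prop}

\begin{proof}
On the event in the proof of Proposition \ref{pr:acc}, we have $\|Y\|\le4\kappa\theta$. Let $\epsilon=10^{-3}\lambda/(2\sqrt p)$. There is a polynomial $R$ of degree $O(\kappa\log(1/\epsilon))$ such that $R(x^2)$ is within $\epsilon$ of $0$ on $[0,\theta]$ and within $\epsilon$ of $1$ on $[2\theta,4\kappa\theta]$. This is the approximation of the rectangle function in \citet{GSLW}.

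As $\|z\|\le2\sqrt{pn}/\lambda$, we get $\|R(Y^TY)z-a\|\le0.005\sqrt n$. So $R(Y^TY)z$ has the sign of $a$ on all but $2.5\cdot10^{-5}n$ items. One entry of this vector can be computed by exploring the graph to depth $2\deg R$. Draw $30$ uniform items and return the first with a positive entry. This fails with probability at most $(3/4)^{30}+30(2.5\cdot10^{-5}+s/n)<0.002$.
\end{proof}

In Corollary \ref{cor:1} we may take $\kappa=2$ with probability $1-o(1)$, and the bound is $k^{O(\log k)}$. A larger gap must therefore come from a different regime.

\section{qImpute under Banded Sampling}\label{sec:band}

Users often rate only the items of their own period. We model this with $L+1$ periods $0,\dots,L$ of $n$ items each, and $L$ cohorts $1,\dots,L$ of $n$ users each, where $L\le n$. A user of cohort $\ell$ rates each item of periods $\ell-1$ and $\ell$ independently with probability $d/n$, and rates nothing else. We write $A_{\ell,m}$ and $Y_{\ell,m}$ for the blocks of cohort $\ell$ and period $m$.

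Features are available for period $0$ only. The new user's vector $a=(a^0,\dots,a^L)$ has entries $\pm1$ and lies in the row space of $A$. She rates $s$ uniform items of period $0$, and she likes at least a quarter of period $L$. An algorithm succeeds if it outputs an item of period $L$ that she likes.

\begin{theo}\label{th:qband}
Let $A$ have rank $k$ and entries in $[-1,1]$, with $\sigma_k(A_{\ell,\ell-1})\ge n/\sqrt\nu$ for all $\ell$. Let $A_{1,0}$ and $B$ satisfy Assumption \ref{as:B} with $\eta=10^{-3}/\sqrt\nu$. Suppose that \eqref{eq:sizes} holds and that $d\ge C\nu^4L^4$. Then a quantum algorithm succeeds with probability at least $0.99$ in time $\poly(d,s)$.
\end{theo}

\begin{proof}
Proposition \ref{pr:acc}, applied to $Y_{1,0}$, gives an efficient projection $P$ with $\|Pz-a^0\|\le0.004\sqrt{n/\nu}$. We carry this vector forward one period at a time.

Write $A_{\ell,m}=U_\ell V_m^T$, using a rank-$k$ factorization of $A$. For $1\le\ell\le L$, both $U_\ell$ and $V_{\ell-1}$ have full column rank. Hence
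\[
T_\ell:=A_{\ell,\ell}^T(A_{\ell,\ell-1}^T)^+=V_\ell V_{\ell-1}^+ .
\]
There is a vector $u$ with $a^m=V_mu$ for all $m$, so $T_\ell a^{\ell-1}=a^\ell$. For $m\ge\ell$,
\begin{equation}\label{eq:prod}
T_m\cdots T_\ell=V_mV_{\ell-1}^+=A_{\ell,m}^T(A_{\ell,\ell-1}^T)^+,\qquad\text{and so}\qquad\|T_m\cdots T_\ell\|\le\sqrt\nu .
\end{equation}

We estimate $T_\ell$ by $\hat T_\ell=Y_{\ell,\ell}^T(Y_{\ell,\ell-1}^T)^+_\theta$. With probability $1-o(1)$, all lists have length at most $4d$ and \eqref{eq:bvh} holds for all $2L$ observed blocks. Then each $Y_{\ell,\ell-1}$ has $k$ singular values at least $2\theta$, and the others are at most $\theta$. Its truncation to rank $k$ is within $2C_0\sqrt d$ of $\frac dnA_{\ell,\ell-1}$. For matrices of equal rank, \citet{Wedin} gives $\|X^+-Z^+\|\le2\|X^+\|\|Z^+\|\|X-Z\|$. Since $\|Y_{\ell,\ell}\|\le4d$, we obtain
\[
\|\hat T_\ell-T_\ell\|\le\frac{C_0\sqrt d}{3\theta}+4d\cdot\frac{4C_0\sqrt d}{6\theta^2}\le\frac{25C_0\nu}{\sqrt d}=:\tau .
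\]

Multiplying $L$ block-encodings could lose an exponential factor in amplitude. We instead solve one linear system, as in \citet{Berry}. Let $H$ be the block matrix with $T_\ell$ in position $(\ell,\ell-1)$ and zeros elsewhere, and define $\hat H$ from the $\hat T_\ell$ in the same way. By \eqref{eq:prod}, the matrix $(I-H)^{-1}=\sum_{m=0}^LH^m$ has norm at most $K:=(L+1)\sqrt\nu$. The bound on $d$ gives $\tau K^2\le10^{-4}$. It follows that
\[
\|(I-\hat H)^{-1}\|\le2K,\qquad\|(I-\hat H)^{-1}-(I-H)^{-1}\|\le2\tau K^2 .
\]
Let $M$ be the $(L,0)$ block of $(I-\hat H)^{-1}$. The same block of $(I-H)^{-1}$ is $T_L\cdots T_1$. Therefore
\[
\|MPz-a^L\|\le\sqrt\nu\,\|Pz-a^0\|+2\tau K^2\|Pz\|\le0.005\sqrt n .
\]

It remains to check that $M$ is efficient. The matrix $\hat H$ is the product of a sparse matrix with blocks $Y_{\ell,\ell}^T$ and the truncated pseudoinverse of a sparse matrix with blocks $Y_{\ell,\ell-1}^T$. It is efficient by Lemma \ref{lem:gslw}. Part (c) with threshold $1/(4K)$ shows that $(I-\hat H)^{-1}$ is efficient. Its block $M$ is obtained by multiplying with two sparse matrices. Lemma \ref{lem:sample}, applied to $MP$ and $a^L$, completes the proof, with total failure probability at most $0.006+o(1)$.
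\end{proof}

Definition \ref{def:attr} extends to this setting by drawing a factor for every user and every item.

\begin{theo}\label{th:cband}
Consider the attribute model under banded sampling, with $k\ge108$ and $d\ge\log^2n$. If $q+s\le\sqrt n/d^2$, then every classical algorithm that makes at most $q\ge1$ probes succeeds with probability at most
\[
\tfrac12+O\big(kd(q+s)2^{-L}+d^{-2}\big).
\]
This holds even if the algorithm is given the factors of all items of period $0$.
\end{theo}

The proof is in Appendix \ref{app:band}.

\begin{cor}\label{cor:2}
Consider the attribute model under banded sampling with $k=108$, $\lambda=1$, $L=\lceil\log_2n\rceil$, $d=C_3L^4$ and $s=C_3$, where $C_3$ is a large absolute constant. A quantum algorithm succeeds with probability at least $0.99$ in time $\poly(\log n)$. Classical success with probability $0.51$ requires $\Omega(\sqrt n/\log^8n)$ probes.
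\end{cor}

\begin{proof}
With probability $1-o(1)$, the event \eqref{eq:attr} holds for every cohort and period. Theorem \ref{th:qband} then applies with $\nu=216$. For $q\le\sqrt n/(2d^2)$, the bound in Theorem \ref{th:cband} is $\frac12+o(1)$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that recommendation from a sparsely sampled low-rank matrix with side information admits unconditional quantum speedups in the query model. On the attribute model, the gap is quasi-polynomial under uniform sampling with weak features, and exponential under banded sampling. In both cases the information about one item is spread over a large neighborhood. A classical algorithm must read much of that neighborhood, whereas the quantum algorithm combines it in the amplitude of the item.

The results are asymptotic and their constants are large. The algorithm samples a liked item and does not predict the rating of a prescribed one. In Corollary \ref{cor:1} the new user also supplies more ratings than a typical row contains. We leave open whether that difference is necessary, and whether the classical bound there can be raised to $n^{1-o(1)}$.

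\appendix

\section{Proof of Theorem \ref{th:c}}\label{app:c}

The proof has three parts. We first reduce to the case where the algorithm sees a forest. We then show that correlations decay quickly along a tree, as long as every vertex has a posterior close to its prior. Finally, this decay makes each posterior a martingale with small increments, so the posteriors do stay close to their priors.

\subsection*{Reduction to a Forest}

This reduction applies to both sampling models. Fix the coins of the algorithm. We may assume that $q\ge1$ and that the algorithm makes one extra probe, of the item it outputs.

A vertex is \emph{discovered} once it has been rated by the new user, probed, or returned as a neighbor. We define an \emph{ideal experiment} by changing the answer to the first probe of each vertex $x$ in two ways. New edges from $x$ to vertices that are already discovered are omitted. The remaining list is cut off so that $x$ has degree at most $4d$.

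In the ideal experiment the revealed graph is a forest. Its roots are the rated items and the vertices that were undiscovered when probed. It has at most
\[
s+(q+1)(4d+1)\le Q:=10d(q+s)
\]
vertices.

\begin{lem}\label{lem:forest}
If $d\ge\log^2n$ and $q+s\le\sqrt n/d^2$, then the real and ideal experiments agree with probability $1-O(d^{-2})$.
\end{lem}

\begin{proof}
The ideal experiment omits at most $(q+1)Q$ pairs, without examining them. Each is an edge with probability at most $d/n$. So some omitted pair is an edge with probability at most $20d^2(q+s)^2/n\le20/d^2$. There are at most $3n^2$ vertices, each of expected degree at most $2d$. By a Chernoff bound, some degree exceeds $4d$ with probability at most $3n^2e^{-2d/3}=O(d^{-2})$.
\end{proof}

From now on we work in the ideal experiment. Write $\xi_x$ for the factor of a vertex $x$. All densities, and the norms $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$, are taken with respect to the uniform priors.

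The set $\Omega$ is independent of the factors, and each probe is a function of earlier answers. The posterior of the factors is therefore a product over the trees of the forest. For one tree, let $\mu$ be the probability measure with density proportional to
\begin{equation}\label{eq:mu}
\prod_{\text{revealed }(i,j)}\big(1+Y_{ij}\ip{u_i}{v_j}\big)\prod_{\text{revealed }B_{jr}}\big(1+\lambda B_{jr}v_{jr}\big).
\end{equation}
The posterior on that tree is $\mu$, conditioned on the new user's rating of the root if there is one. Let $\pi_x$ be the marginal density of $\xi_x$ under $\mu$.

\subsection*{Decay of Correlations}

Under the priors, $\E u=\E v=0$, $\E uu^T=I/k$ and $\E vv^T=I$. Hence, for all functions $f$ and $g$,
\begin{equation}\label{eq:op}
\big|\E f(u)g(v)\ip uv\big|=\big|\ip{\E f(u)u}{\E g(v)v}\big|\le k^{-1/2}\|f\|_{L^2}\|g\|_{L^2}.
\end{equation}
Put $\rho=48/\sqrt k$. As $n$ is large and $k\ge\log^2n$, we have $\rho<1$.

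\begin{lem}\label{lem:decay}
Suppose that $2/3\le\pi_x\le4/3$ for every vertex $x$ of the tree. Let $x$ and $y$ be at distance $\Delta$. For all functions $\phi$ of $\xi_x$ and $h$ of $\xi_y$,
\begin{equation}\label{eq:cov}
|\Cov_\mu(\phi,h)|\le\rho^\Delta\sqrt{\Var_\mu\phi\,\Var_\mu h}.
\end{equation}
If $|h|\le1$, then for every value of $\xi_x$,
\begin{equation}\label{eq:infl}
\big|\E_\mu[h\mid\xi_x]-\E_\mu h\big|\le3\sqrt k\,\rho^\Delta .
\end{equation}
\end{lem}

\begin{proof}
Consider one edge $(i,j)$. Removing it splits the tree, so the joint density of its endpoints has the form
\[
\psi(u,v)=f(u)g(v)\big(1+Y_{ij}\ip uv\big),\qquad f,g\ge0 .
\]
Rescale $f$ and $g$ so that $\E f=\E g=m$. Since $2/3\le\pi_i(u)\le2mf(u)$, we have $f\ge1/(3m)$. In the same way $g\ge1/(3m)$. The nonnegative factor $1+Y_{ij}\ip uv$ has mean $1$ over $v$, so $4/3\ge\pi_i(u)\ge f(u)/(3m)$. Thus $f\le4m$, and likewise $g\le4m$.

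Both $f$ and $g$ therefore have variance at most $3m^2$. By \eqref{eq:op},
\[
1=\E\psi=m^2+Y_{ij}\,\E(f-m)(g-m)\ip uv\ge m^2(1-3/\sqrt k)\ge m^2/2 .
\]
We conclude that $\max f\cdot\max g\le32$.

The maximal correlation of $u_i$ and $v_j$ is the second singular value of the kernel $\psi/\sqrt{\pi_i\pi_j}$. This kernel differs from a kernel of rank one by
\[
Y_{ij}\,\frac{f(u)}{\sqrt{\pi_i(u)}}\,\ip uv\,\frac{g(v)}{\sqrt{\pi_j(v)}},
\]
which has operator norm at most $32\cdot\frac32\cdot k^{-1/2}=\rho$. So conditional expectation across an edge multiplies the standard deviation of a function by at most $\rho$. Under $\mu$ the factors along a path form a Markov chain, and \eqref{eq:cov} follows.

The bound \eqref{eq:infl} is trivial for $\Delta=0$. Otherwise, let $x'$ be the neighbor of $x$ on the path to $y$. The centered function $\E_\mu[h\mid\xi_{x'}]-\E_\mu h$ has standard deviation at most $\rho^{\Delta-1}$. On the edge between $x$ and $x'$, the ratio of $\psi$ to the product of its marginals is at most $64\cdot\frac94=144$. Conditioning on $\xi_x$ therefore gives a value of size at most $144\rho^{\Delta-1}=3\sqrt k\rho^\Delta$.
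\end{proof}

\subsection*{The Posteriors Stay Close to the Priors}

\begin{lem}\label{lem:flat}
Under the hypotheses of Theorem \ref{th:c}, with probability at least $1-1/k$, every vertex $x$ of the final forest has $\|\pi_x-1\|_\infty\le3/k$.
\end{lem}

\begin{proof}
Number the trees in order of creation and fix one of them. If its root is a rated item, fix also a sign $\omega$, and run the experiment in which the algorithm is told that this rating is $\omega$, whatever its true value. In that experiment, $\mu$ is the true posterior on the chosen tree. It coincides with the ideal experiment when the true rating is $\omega$. So it suffices to bound the failure probability for each tree and each $\omega$, and to add the bounds.

We reveal the data in single steps. A vertex joins the tree when the rating on the edge to its parent is revealed, or upon discovery if it is the root. If it is an item, its $k$ features are then revealed one at a time. Let $\pi_x^0$ be the marginal of $x$ when it joins. Stop the process after the first step at which $\|\pi_x-\pi_x^0\|_\infty>1/k$ for some $x$ in the tree.

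\emph{Bounds before stopping.} We claim that, until then,
\begin{equation}\label{eq:inv}
\|\pi_x-1\|_{L^2}\le2/k,\qquad\|\pi_x-1\|_\infty\le3/k .
\end{equation}
The root has $\pi_x^0=1$. Suppose that $y$ joins as a child of $x$. The new factor in \eqref{eq:mu} has mean $1$ over $\xi_y$, so the old marginals do not change, and
\[
\pi_y^0(\xi')-1=\pm\E_\xi\big[(\pi_x(\xi)-1)\ip{\xi}{\xi'}\big].
\]
By \eqref{eq:op} and \eqref{eq:inv} for $x$, this function has $L^2$ norm at most $2k^{-3/2}\le1/k$. Its supremum norm is at most $\|\pi_x-1\|_{L^1}\le2/k$. Later changes add at most $1/k$ to either norm. This proves \eqref{eq:inv} by induction on the order of joining.

\emph{Increments.} Once $x$ has joined, $\pi_x(\xi)$ is a posterior probability divided by a constant, and hence a martingale. It changes only when a feature $B_{jr}$ in the same tree is revealed. It is then multiplied by
\[
\frac{1+\lambda B_{jr}\,\E_\mu[v_{jr}\mid\xi_x=\xi]}{1+\lambda B_{jr}\,\E_\mu v_{jr}},
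\]
where $\mu$ is the measure before the step. By \eqref{eq:inv}, Lemma \ref{lem:decay} applies to this measure at every step up to and including the stopping step. The increment therefore has size at most
\[
\tfrac43\cdot2\lambda\cdot3\sqrt k\,\rho^{\dist(x,j)}=8\lambda\sqrt k\,\rho^{\dist(x,j)} .
\]
This bound is known before the feature is revealed.

\emph{Sum of squares.} Let $G=4d\rho^2=9216\,d/k$. Then $G\ge2$, and $G^t\le1/\lambda$ by the choice of $t$. At most $(4d)^\Delta$ vertices lie at distance $\Delta$ from $x$, and there are at most $Q\le10d^{\,t-1}\le(4d)^t$ vertices in all. Whatever tree the algorithm builds,
\[
\sum_j\rho^{2\dist(x,j)}\le\sum_{\Delta=0}^tG^\Delta+Q\rho^{2t}\le3G^t\le3/\lambda .
\]
Each item has $k$ features. The squares of the increment bounds thus sum to at most $192\lambda k^2\le192k^{-4}$.

By the maximal Azuma--Hoeffding inequality with predictable increment bounds, the stopped martingale moves by more than $1/k$ with probability at most $2e^{-k^2/384}$. We take a union bound over at most $Q$ trees, two signs, $Q$ vertices in order of joining, and $2^k$ values of $\xi$. The total is at most $4Q^22^ke^{-k^2/384}$. This is at most $1/k$, because $Q\le n$ and $k\ge\log^2n$.
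\end{proof}

\subsection*{Conclusion of the Proof}

The event of Lemma \ref{lem:flat} is determined by the final transcript. Suppose that it holds and that the output $j$ is unrated. Then $\mu(v_{j1}=1)\le\frac12+\frac3{2k}$. If the root of its tree is not a rated item, this is the posterior probability of success.

Otherwise the posterior is $\mu(\cdot\mid E)$, where the event $E$ fixes the first attribute of the root. We have $\mu(E)\ge1/3$, and the root is at distance at least $2$ from $j$. By \eqref{eq:cov},
\[
\big|\mu(v_{j1}=1\mid E)-\mu(v_{j1}=1)\big|\le\frac{\rho^2/4}{\mu(E)}\le\rho^2=O(1/k).
\]
Averaging over transcripts and adding the errors from Lemmas \ref{lem:forest} and \ref{lem:flat} proves Theorem \ref{th:c}. \qed

\section{Proof of Theorem \ref{th:cband}}\label{app:band}

We give the algorithm the factors of all items of period $0$. The features and the new user's ratings then carry no further information. By Lemma \ref{lem:forest} we may work in the ideal experiment.

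Take the final tree that contains the output item $j$ of period $L$, and root it at $j$. For each vertex $x$, let $m_x\in\R^k$ be the mean of $\xi_x$ under the posterior formed from the subtree of $x$ alone. For an item of period $0$ we have $m_x=v_x$, so $\|m_x\|_1=k$. For any other vertex, this posterior has density proportional to
\begin{equation}\label{eq:bp}
\prod_c\big(1+\ip{\xi_x}{z_c}\big),
\end{equation}
where $c$ runs over the children of $x$, and $z_c$ is $m_c$ times the rating on the edge between $x$ and $c$.

\begin{lem}\label{lem:item}
For an item $x$ outside period $0$, we have $\|m_x\|_1\le2\sum_c\|m_c\|_1$.
\end{lem}

\begin{proof}
The children are users, so $\zeta_c:=\|z_c\|_1\le1$. Write each factor of \eqref{eq:bp} as a sum of nonnegative terms:
\[
1+\ip v{z_c}=(1-\zeta_c)+\sum_{r=1}^k|z_{cr}|\big(1+\sgn(z_{cr})v_r\big).
\]
Let $r_c\in\{0,\dots,k\}$ select one of these terms, with $0$ selecting the first. Give $(v,(r_c)_c)$ the law proportional to the product of the selected terms. Its marginal in $v$ is \eqref{eq:bp}.

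Given all the $r_c$, the vector $v$ is uniform on a subcube that fixes at most $|\{c:r_c\ne0\}|$ coordinates. Hence $\|m_x\|_1\le\sum_c\Pr(r_c\ne0)$. Moreover,
\[
\Pr(r_c\ne0\mid v)=\frac{\zeta_c+\ip v{z_c}}{1+\ip v{z_c}}\le\frac{2\zeta_c}{1+\zeta_c}\le2\zeta_c . \qedhere
\]
\end{proof}

\begin{lem}\label{lem:user}
If $k\ge108$, then every user $x$ has $\|m_x\|_1\le\frac14\sum_c\|m_c\|_1$.
\end{lem}

\begin{proof}
Let $\gamma_r=\sum_c|z_{cr}|$ and $\gamma=\sum_r\gamma_r=\sum_c\|m_c\|_1$. Since $\|m_x\|_1\le1$, we may assume that $\gamma\le4$. The weight \eqref{eq:bp} of the factor $\pm e_r$ is $\prod_c(1\pm z_{cr})$, which is within $e^{\gamma_r}-1$ of $1$. We also have
\[
\sum_r(e^{\gamma_r}-1)\le e^\gamma-1\le13.5\,\gamma\le54 .
\]
Therefore
\[
\|m_x\|_1\le\frac{2(e^\gamma-1)}{2k-2(e^\gamma-1)}\le\frac{13.5\,\gamma}{k-54}\le\frac\gamma4 . \qedhere
\]
\end{proof}

Apply the two lemmas repeatedly from the root, and stop on each branch at the first item of period $0$. A branch with no such item contributes zero. Each passage from an item through a user to the next item contributes a factor $2\cdot\frac14=\frac12$. Every path from period $L$ to period $0$ passes through at least $L$ users. Hence $\|m_j\|_1\le kQ2^{-L}$.

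The posterior probability that the new user likes $j$ is $(1+m_{j1})/2$, which is at most $\frac12+5kd(q+s)2^{-L}$. Adding the error from Lemma \ref{lem:forest} proves Theorem \ref{th:cband}. \qed

\end{document}
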